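\documentclass[aps,pra,reprint]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\corr}{\operatorname{cor}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{Approximate Unitary Designs in Logarithmically Many Steps of Quantum Diffusion\\ with Uniform Ising Gates and Haar-Random Qubit Rotations}
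\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The quantum denoising diffusion probabilistic model produces its noise with a circuit that alternates random single-qubit rotations and one uniform all-to-all Ising gate. Analyses of the model, including that of its barren plateaus, assume that this circuit approaches Haar randomness after a number of steps linear in the number $n$ of qubits. We determine the time scale when the rotations are Haar distributed and the coupling is of order $n^{-1/2}$. For large $n$ and every $2\le k\le n^{1/1000}$, we prove that $O(k+\log n)$ steps give a unitary $k$-design with inverse-polynomial error in the diamond norm, and that $\Omega(\log n+k/\log n)$ steps are necessary. The design time is therefore $\Theta(\log n)$ for $2\le k=O(\log n)$. Relative error takes exponentially longer: it needs $\Omega(n/\log n)$ steps already for $k=2$. For this circuit, logarithmic depth suffices to prepare and uncompute the approximately Haar-random input of the denoiser. Training cycles that see only $k$ copies of each sample beyond the design time learn almost nothing about the data, whatever the loss or ansatz. The proof shows that quantum fluctuations of the total magnetization act as independent noise on the different copies of the system.
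\end{abstract}

\maketitle

\section{Introduction}

Present quantum processors can prepare states that are hard to describe classically, but only with circuits of limited depth~\cite{Preskill}. Quantum machine learning tries to use such circuits as trainable models~\cite{Cerezo}. Randomness matters to this effort in two ways. Generative models need it as a source of samples, and too much of it produces barren plateaus (BPs), on which gradients are exponentially small~\cite{McClean}.

Both roles appear in the quantum versions of diffusion models~\cite{Ho}. The quantum denoising diffusion probabilistic model (QuDDPM) of Zhang, Xu, Chen and Zhuang~\cite{QuDDPM} turns data into noise with a quantum scrambling circuit (QSC), and learns to undo this process one step at a time. Later variants generate the noise by weak measurements~\cite{LiuYou} or chaotic evolution~\cite{Tran}, or stop the scrambling early~\cite{Mo}. Cao, Zhang, Tao and Su~\cite{Cao} traced the BPs of QuDDPM to its approximately Haar-random inputs. They proposed a modified denoiser that must uncompute its input, and they asked how shallow the uncomputation can be.

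The analyses in Refs.~\cite{QuDDPM,Cao} share a premise: the QSC forms an approximate design after a number of steps linear in $n$. This premise sets the number of training cycles, the diffusion error, the error terms in the gradient bounds, and the depth of the uncomputation. It is borrowed from circuits with independent random two-qubit gates~\cite{BHH}. The entangling gate of the QSC is very different. It has a single parameter, it is symmetric under all permutations of the qubits, and it creates only $O(\log n)$ entanglement across any cut. The circuit is the minimal model of fast scrambling of Belyansky \emph{et al.}~\cite{Belyansky}, who analyzed the growth of a local operator in it. To our knowledge, its design time has not been determined.

In this work, we determine this time for Haar-distributed single-qubit rotations and the standard coupling of order $n^{-1/2}$. For large $n$ and $k\le n^{1/1000}$, the QSC is an approximate unitary $k$-design in the diamond norm after $O(k+\log n)$ steps (Theorem~\ref{thm:main}). The statement covers arbitrary inputs, which may be entangled across the $k$ copies. The circuit uses no ancillas, no disorder in the couplings and no individually addressed two-qubit gates.

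Furthermore, we prove lower bounds for the same circuit (Theorem~\ref{thm:lower}). The term $\log n$ is necessary for every $k\ge2$, and the term $k$ is necessary up to a factor $\log n$. A design with relative error needs $\Omega(n/\log n)$ steps. The assumed linear depth is thus nearly necessary in relative error, while for the error that a few copies can reveal it is too large by an exponential factor.

\section{Overview of Q\NoCaseChange{u}DDPM and its scrambling circuit}

\subsection{Structure of QuDDPM}

The training set consists of $n$-qubit pure states. The forward process applies an independently drawn QSC to each of them, and the states after $t$ steps are the targets of one training cycle. The backward process starts from approximately Haar-random states, prepared by running the QSC on $|0^n\rangle$. In each cycle it applies a parameterized circuit and measures ancillas. Our theorems concern the QSC, so they do not depend on the choice of denoiser.

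\subsection{Quantum circuit structure}

The QSC with $T$ steps is
\begin{equation}\label{eq:qsc}
\begin{split}
U_T&=L_TG_TL_{T-1}\cdots L_1G_1L_0,\\
G_t&=\exp\Big(-\frac{ig_t}{2\sqrt n}\sum_{i<j}Z_iZ_j\Big).
\end{split}
\end{equation}
As in Ref.~\cite{Belyansky}, each $L_t$ is a tensor product of Haar-random elements of $SU(2)$, all independent. We fix constants $0<g_-\le g_+$ and allow any sequence with $g_-\le|g_t|\le g_+$. In particular, all the $G_t$ may be the same gate. By convexity, our upper bounds also hold for random $g_t$ in this range that are independent of the rotations.

Let $N=\sum_i|1\rangle\langle1|_i$ and $\theta_t=g_t/\sqrt n$. Up to a phase and single-qubit rotations that can be absorbed in $L_t$, we have $G_t=e^{-i\theta_tN^2}$. We use this form from now on. By Haar invariance, a long QSC has the law of a product of independent shorter ones.

\subsection{Distance from Haar randomness}

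Let $\cM_T(A)=\E\,U_T^{\otimes k}AU_T^{\dagger\otimes k}$, and let $\cH$ be the same average over the Haar measure on $U(2^n)$. The design error is
\begin{equation}
\varepsilon_k(T)=\|\cM_T-\cH\|_\diamond .
\end{equation}
It controls every experiment that uses $U_T$ on $k$ registers in parallel. We collect the remaining notation here.
\begin{itemize}
\item Indices $a,b$ label copies and $i,j$ label sites. The $k$ qubits at one site form the space $K=(\mathbb C^2)^{\otimes k}$. The operator $P_\pi$ permutes the copies. Input vectors may include a reference system.
\item On $K$, we set $\cP(A)=\E_u\,u^{\otimes k}Au^{\dagger\otimes k}$, $\cD(A)=2^{-k}\Tr(A)I$ and $\cD^\perp=\id-\cD$.
\item For a linear map $\Lambda$ on $m\times m$ matrices, its Choi operator is $\Ch(\Lambda)=m\sum_{x,y}\Lambda(|x\rangle\langle y|)\otimes|x\rangle\langle y|$. Thus $\Ch(\cD)=I$ and
\begin{equation}\label{eq:choi}
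\|\Lambda\|_\diamond\le\|\Ch(\Lambda)\|\le m^2\|\Lambda\|_{2\to2}.
\end{equation}
The first inequality is H\"older's, and the second follows by comparison with the Hilbert--Schmidt norm.
\item The letter $C$ and the notation $O(\cdot)$ denote constants that depend only on $g_\pm$. We always take $n$ larger than such a constant.
\end{itemize}

\section{Convergence of the scrambling circuit}\label{sec:main}

The mechanism is as follows. The gate $e^{-i\theta N^2}$ rotates each qubit about the $z$ axis by an angle close to $-2\theta N$. Quantum fluctuations of $N$ have size $\sqrt n$, so this angle fluctuates by an amount of order one. \textbf{Different copies receive different angles, although they undergo the same circuit.} The copies at each site then lose their correlations at a constant rate. The main difficulty is that the angles are in superposition, so we must control the interference between their histories.

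We start from a Fourier representation of Hubbard--Stratonovich type. A \emph{path} is an array $\varphi=(\varphi_{t,a})$ of $\nu=kT$ angles, and $\varphi^a$ is its row for copy $a$. Put $R(x)=\operatorname{diag}(1,e^{ix})$. If $G_t$ is replaced by $e^{i\varphi_{t,a}N}$ in copy $a$, the sites decouple. Each site then evolves by an independent sample $V_i$ of
\begin{equation}
\begin{split}
V(\varphi)&=v(\varphi^1)\otimes\cdots\otimes v(\varphi^k),\\
v(x)&=u_TR(x_T)u_{T-1}\cdots R(x_1)u_0 .
\end{split}
\end{equation}
Define linear functionals on trigonometric polynomials by
\begin{equation}
\begin{split}
\ff[e^{ip\cdot\varphi}]&=e^{-i\sum_{t,a}\theta_tp_{t,a}^2},\\
\FF[e^{ip\cdot\varphi-ip'\cdot\varphi'}]&=e^{-i\sum_{t,a}\theta_t(p_{t,a}^2-p_{t,a}'^2)}.
\end{split}
\end{equation}
Inserting the spectral projectors of $N$ gives $U_T^{\otimes k}=\ff[\bigotimes_iV_i]$. Hence $\cM_T=\FF[\Phi^{\otimes n}]$, where
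\begin{equation}
\Phi_{\varphi,\varphi'}(A)=\E\,V(\varphi)AV(\varphi')^\dagger .
\end{equation}
We also need $\Gamma=\E\,V(\varphi')^\dagger V(\varphi)$, which satisfies $\Tr\Phi(A)=\Tr(\Gamma A)$.

Write $\varphi=\varphi'+\Delta$, where $\varphi'$ is always real and $\Delta$ may be complex. Set
\begin{equation}
\beta=\prod_{t,a}\frac{1+e^{i\Delta_{t,a}}}2,\qquad w_{t,a}=i\tan\frac{\Delta_{t,a}}2 .
\end{equation}
When $\beta\ne0$, we have $\Phi=\beta\,\cL_T\cdots\cL_1$, with
\begin{equation}\label{eq:L}
\cL_t(A)=\cP\big(R_tE_t\,\cP(A)\,R_t^\dagger\big),
\end{equation}
$R_t=\bigotimes_aR(\varphi'_{t,a})$ and $E_t=\bigotimes_a(I-w_{t,a}Z)$.

For the lemmas below, let $2\le k\le n^{1/1000}$ and put
\begin{equation}
\begin{gathered}
\alpha=\tfrac1{40},\qquad r=n^{-1/2+\alpha},\qquad \ell=\frac{\gamma}{100k},\\
\tau=\lceil C_1(k+\log n)\rceil,\qquad\delta=e^{-\gamma\tau/8}.
\end{gathered}
\end{equation}
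Here $\gamma>0$ is a small constant, and $C_1$ is a large constant chosen after $\gamma$. Paths have length $T=3\tau$ and are divided into three \emph{blocks} of length $\tau$. Thus $\nu\le n^{\alpha/10}$. Two real paths are \emph{close} if they differ by at most $r$ in every coordinate, modulo $2\pi$.

The first lemma handles inputs whose copies are strongly correlated. For $a<b$, let $S_{ab}=\sum_{\mu=1}^3\sigma_\mu^a\sigma_\mu^b$ on $K$. A \emph{pair operator of size $x$} is a complex combination $\sum z_{ab}S_{ab}$ with $\sum|z_{ab}|\le x$. Define the filter
\begin{equation}\label{eq:W}
W=\E_s\Big[\big(e^{i\sum_{a<b}s_{ab}S_{ab}}\big)^{\otimes n}\Big],\quad\cW(A)=WAW,
\end{equation}
where the $s_{ab}$ are independent centered Gaussians of standard deviation $\kappa=n^{-1+6\alpha}$. The operator $W$ is a real symmetric contraction that commutes with every $P_\pi$. It appears only in the analysis.

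\begin{lem}\label{lem:filter}
(a) For every $t\ge\tau$ and every unit vector $\Psi$,
\[
\E\|(I-W)U_t^{\otimes k}\Psi\|^2\le n^{-1/10}.
\]
(b) Let $h,h'$ be pair operators of size $n^{-1+4\alpha}$. If $e$ is an operator of norm at most $n^{-1-\alpha}$ on $K$ or on $K\otimes K$, respectively, then
\begin{gather*}
\|(I+h+e)^{\otimes n}W\|\le2,\\
\|(I+h\otimes I+I\otimes h'+e)^{\otimes n}(W\otimes W)\|\le2 .
\end{gather*}
\end{lem}

Next we describe the paths along which a site mixes. Let $\varrho_j$ be the spin-$j$ representation. For $\mathbf j\in\{0,1,2\}^k$, put $\Pi_{\mathbf j}=\E_u\bigotimes_a\varrho_{j_a}(u)$. A path $\varphi'$ is \emph{good} if the following conditions hold on each block, with products taken in time order.
\begin{itemize}
\item[(G1)] $\|\prod_t\cD^\perp\cL_t\cD^\perp\|_{2\to2}\le\delta$ for all complex $w$ with $|w_{t,a}|\le\ell$.
\item[(G2)] $\|\prod_t\Pi_{\mathbf j}\bigotimes_a\varrho_{j_a}(R(\varphi'_{t,a}))\|\le\delta$ for all $\mathbf j\ne0$.
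\item[(G3)] $\sum_t|e^{i\varphi'_{t,a}}-e^{i\varphi'_{t,b}}|^2\ge\gamma\tau$ for all $a\ne b$.
\end{itemize}
Goodness is invariant under permutations of the copies. For an integer $n'\in[n/2,n]$, define the random path
\begin{equation}\label{eq:random}
\varphi^*_{t,a}=-2\theta_tm_{t,a},
\end{equation}
where the $m_{t,a}$ are independent $\mathrm{Bin}(n',1/2)$ variables.

\begin{lem}\label{lem:good}
With probability at least $1-1/n$, every path within $2\ell$ of $\varphi^*$ in each coordinate is good.
\end{lem}

The next two lemmas treat the interference of nearby and of distant paths. We write $|w|=\sum_{t,a}|w_{t,a}|$.

\begin{lem}\label{lem:near}
Let $\Delta$ be complex with all $|\Delta_{t,a}|\le r$. Below, $h$ and $h'$ denote pair operators of size $|w|^2$.

(a) For every $\varphi'$, we have $\Gamma=\beta(I+h+e)$ with $\|e\|\le|w|^3$.

(b) If $\varphi'$ is good, then
\[
\Ch(\Phi)=\beta(I+h\otimes I+I\otimes h'+e)
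\]
with $\|e\|\le C|w|^3+n^{-2}$. The same holds when $\Phi$, $\beta$ and $\Delta$ are restricted to the last two blocks.
\end{lem}

\begin{lem}\label{lem:far}
Let $\varphi$ and $\varphi'$ be real.

(a) If they are not close, then $\|\Gamma^{\otimes n}W\|\le e^{-n^\alpha}$.

(b) If both are good and no permutation of the copies makes $\varphi'$ close to $\varphi$, then $\|\Phi^{\otimes n}\cW\|_\diamond\le e^{-n^\alpha/50}$.
\end{lem}

The functional $\FF$ is oscillatory, and a bound by absolute values loses a factor $n^{O(\nu)}$. The last lemma avoids this loss for the leading terms.

\begin{lem}\label{lem:sum}
Let $H(\varphi',\Delta)$ be a matrix-valued trigonometric polynomial of degree at most $3n^{\alpha/2}$ in each coordinate of $\varphi'$. Suppose that $\|H\|\le2$ for all real $\varphi'$ and all complex $\Delta$ with $|\Delta_{t,a}|\le r$. Then
\[
\big\|\FF[\beta^{n'}H]-\E\,H(\varphi^*,0)\big\|\le Cn^{-1/100}.
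\]
\end{lem}

The lemmas are proved in Appendices~\ref{ap:filter}--\ref{ap:sum}. They lead to our main theorem.

\begin{thm}\label{thm:main}
Consider the circuit~\eqref{eq:qsc} with Haar-random single-qubit gates and $g_-\le|g_t|\le g_+$. There are constants $C_0$ and $n_0$, depending only on $g_\pm$, such that for $n\ge n_0$, $k\le n^{1/1000}$ and every integer $q\ge1$,
\begin{equation}\label{eq:main}
T\ge C_0\,q\,(k+\log n)\ \Longrightarrow\ \varepsilon_k(T)\le n^{-q/1000}.
\end{equation}
\end{thm}

\begin{proof}[Proof sketch]
The case $q=1$ has three parts, and the general case follows by composition.

\textbf{Restriction to good paths.} After $\tau$ initial steps, Lemma~\ref{lem:filter} lets us insert $W$ before and after the next $3\tau$ steps. Lemmas~\ref{lem:good} and~\ref{lem:sum} show that a smooth cutoff to good paths changes the output little.

\textbf{Pairing of paths.} By Lemma~\ref{lem:far}, two good paths interfere only if they are close up to a permutation $\pi$. The moment channel becomes a sum of $k!$ permuted versions of a single map $\cN$. Lemmas~\ref{lem:near} and~\ref{lem:sum} give $\|\Ch(\cN)\|\le1+o(1)$.

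\textbf{Comparison with the Haar average.} This norm bound gives an operator inequality between the whole sum and an approximation of $\cH$. Both sides have trace close to one, so they are close in trace norm. No factor $k!$ enters the error.

The complete proof is in Appendix~\ref{ap:main}.
\end{proof}

\section{Optimality and consequences for Q\NoCaseChange{u}DDPM}

\subsection{Lower bounds}

The lower bounds hold already for the input $|0^n\rangle$. Let $\rho_k(T)$ be the average of $k$ copies of $U_T|0^n\rangle$, and let $\rho_k^H$ be the corresponding Haar average.

\begin{thm}\label{thm:lower}
For the circuit of Theorem~\ref{thm:main}, there is $c_0>0$, depending only on $g_\pm$, such that the following hold for large $n$.

(a) If $T\le c_0\log n$, then $\frac12\|\rho_2(T)-\rho_2^H\|_1\ge1-n^{-1/40}$.

(b) If $k\le n$ and $\frac12\|\rho_k(T)-\rho_k^H\|_1\le\frac12$, then $T+1\ge c_0k/\log n$.

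(c) If $\rho_2(T)\le2\rho_2^H$, then $T\ge c_0n/\log n$.
\end{thm}

The proof is in Appendix~\ref{ap:lower}. The test in part (a) measures two copies in the Bell basis at each site and counts singlets. Together, the two theorems show that the least $T$ with $\varepsilon_k(T)\le1/2$ is $\Theta(\log n)$ whenever $2\le k=O(\log n)$. Part (c) shows that a $2$-design with relative error at most one needs $\Omega(n/\log n)$ steps.

The proof of (c) also shows that $U_T|0^n\rangle$ has Schmidt rank at most $(n+1)^T$ across every bipartition. For $k=O(\log n)$, the states at the design time therefore have only $O(\log^2n)$ entanglement across all cuts. This is a statistical analogue of pseudoentanglement~\cite{Pseudo}.

\subsection{Onset of the barren plateau}

The gradient bounds of Ref.~\cite{Cao} contain unspecified deviations from the first two Haar moments. For the circuit~\eqref{eq:qsc}, the first moment is exact, and Theorem~\ref{thm:main} gives $\varepsilon_2(T)\le e^{-T/C}$ once $T\ge C\log n$. The higher moments give a statement that does not refer to gradients.

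\begin{cor}\label{cor:bp}
Under the assumptions of Theorem~\ref{thm:main}, let $k\ge2$ and $T\ge C_0q(k+\log n)$.

(a) For every state $\psi$ and every observable $O$ with $\|O\|\le1$,
\[
\operatorname{Var}\langle\psi|U_T^\dagger OU_T|\psi\rangle\le2^{-n}+n^{-q/1000}.
\]

(b) Let $M$ arbitrary training states be scrambled by independent circuits. Suppose that a training procedure receives at most $k$ copies of each state in total, all taken at steps $t\ge T$, and no other information about the data or the rotations. Then its output is within $\frac12Mn^{-q/1000}$ in total variation of a distribution that does not depend on the data.
\end{cor}

\begin{proof}
In (a), the mean equals the Haar mean, the Haar variance is at most $2^{-n}$, and the second moments differ by at most $\varepsilon_2(T)\le\varepsilon_k(T)$. In (b), all the samples can be produced from $k$ copies at step $T$ by applying further independent gates. Replace the first $T$ steps by a Haar-random unitary, one training state at a time. Each replacement costs at most $\varepsilon_k(T)/2$.
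\end{proof}

Under this copy budget, no choice of ansatz, loss or optimizer makes the late diffusion steps informative.

\subsection{Depth of the reset circuit}

The denoiser of Ref.~\cite{Cao} uses a reset circuit, which undoes both the earlier denoising steps and the QSC that prepared the input. Our theorems settle the second cost within the family~\eqref{eq:qsc}. For any fixed $k\ge2$, an input that is an approximate $k$-design in trace distance can be prepared, and hence uncomputed, in $O(\log n)$ steps. It cannot be prepared in $o(\log n)$ steps.

That denoiser also postselects once per cycle. If there is one cycle per scrambling step and each succeeds with probability bounded below, a schedule of $O(\log n)$ steps has inverse-polynomial success probability. A linear schedule gives only an exponentially small guarantee.

\subsection{Distinctions from other design constructions}

The closest work is Ref.~\cite{Belyansky}, which derives a Markov chain for the operator weight in the circuit~\eqref{eq:qsc} and finds a logarithmic scrambling time. Related Hamiltonians are studied in Refs.~\cite{Li,Yin}. Operator weight is a second-moment quantity, whereas Theorem~\ref{thm:main} controls the full $k$-th moment channel.

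With programmable two-qubit gates, designs of logarithmic depth were obtained by gluing small random unitaries~\cite{SHH,LL}. Recent one-dimensional constructions reach depth $O(k\log k+\log(n/\varepsilon))$~\cite{LiuHelsen} and $O(k+\log(n/\varepsilon))$~\cite{Optimal}, and long-range gates allow still smaller depth~\cite{Cui}. These results allow larger $k$ and stronger notions of error than ours, but they require control of individual couplings. Theorem~\ref{thm:lower}(c) shows that an argument that yields relative error, as gluing does, cannot give a logarithmic bound for the QSC. Engineered ensembles with small additive error and large relative error were already known~\cite{Cui}.

Among constructions with global operations, that of Nakata \emph{et al.}~\cite{Nakata} uses independent random couplings for all pairs of qubits. Other protocols use chaotic Hamiltonians at random times~\cite{Zhou} or products of conjugated evolutions~\cite{Scholin}. Foxman \emph{et al.}~\cite{Foxman} obtain constant depth from many-qubit Toffoli or fan-out gates and ancillas, and ask what the global interactions of analog simulators can achieve. Our results answer this for a uniform Ising interaction with random local control.

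Two ideas in our proof come from this literature. Using a two-copy property to move the input into a favorable subspace is due to Metger \emph{et al.}~\cite{Metger}. The approximation $\cH_0$ of the Haar average in Appendix~\ref{ap:main} is taken from Ref.~\cite{SHH}.

\section{Conclusion and Discussion}

We have shown that the scrambling circuit of QuDDPM, with Haar-random single-qubit gates and coupling of order $n^{-1/2}$, forms approximate unitary $k$-designs in $O(k+\log n)$ steps for large $n$ and $k\le n^{1/1000}$. The bound is optimal up to a constant for $2\le k=O(\log n)$, and up to a logarithm in the rest of this range. The randomness that makes the copies independent comes from the fluctuations of one collective variable.

The result has several limits. It is asymptotic, and neither the exponent $1/1000$ nor $n_0$ has been optimized. It concerns parallel uses of the circuit, and we make no claim about adaptive queries or queries to the inverse. Practical diffusion schedules often use small rotation angles, which our proof does not cover. Finally, Corollary~\ref{cor:bp} identifies cycles that cannot learn from few copies, but it does not show that the remaining cycles can be trained. Extending the theorem to small angles, and finding the sharp constant in front of $\log n$, are natural next problems.

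\clearpage
\onecolumngrid
\appendix

\section{Proof of Lemma~\ref{lem:filter}}\label{ap:filter}

Throughout the appendices, $f(x)=(1+2\cos x)/3$. This is one third of the trace of a rotation of $\mathbb R^3$ by the angle $x$.

\textbf{One step on two copies.} Consider only the copies $a$ and $b$. Let $S_i$ be $S_{ab}$ at site $i$, and let $X=X_{ab}=n^{-1}\sum_iS_i$. The operator $S_i$ equals $-3$ on the singlet and $1$ on the triplet. Let $\cT$ be the twirl of both copies by one layer of rotations. It is the conditional expectation onto the commutative algebra generated by the $S_i$. Put
\[
G=e^{-i\theta(N_a^2+N_b^2)},\qquad X'=G^\dagger XG,\qquad\Theta=2\theta(N_a-N_b),\qquad F=\cT\big(f(\Theta)^2\big).
\]

Fix one or two sites, and write $N_a=N_a'+N_a''$, where $N_a''$ counts only these sites. Up to an error $O(\theta)$ in norm, $G$ is the product of $\exp[-2i\theta(N_a'N_a''+N_b'N_b'')]$ and a diagonal unitary on the other sites. On a joint eigenspace of $N_a'$ and $N_b'$, the first factor rotates the two copies of each chosen site about the $z$ axis. Their relative angle is $\Theta'=2\theta(N_a'-N_b')=\Theta+O(\theta)$. Twirling a chosen site turns the rotated $S_i$ into $f(\Theta')S_i$. We now twirl the other sites and average over the choice of sites. The terms $i=j$ in $X'^2$ contribute $O(1/n)$, so in operator norm
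\begin{equation}\label{eq:twocopy}
\cT(X'^2)=FX^2+O(n^{-1/2}),\qquad\cT\big(X'f(\Theta)\big)=FX+O(n^{-1/2}).
\end{equation}

A \emph{pattern state} $\omega$ is a product over sites of singlets and maximally mixed triplets. These are the normalized minimal projections of the algebra above. In such a state, $N_a-N_b$ is a sum of independent variables. A singlet contributes $\pm1$ with probability $1/2$ each. A triplet contributes $\pm1$ with probability $1/6$ each, and $0$ otherwise. Hence
\begin{equation}\label{eq:char}
|\Tr\omega e^{ij\Theta}|\le\Big(\frac{2+\cos2j\theta}3\Big)^n\le e^{-j^2/C}\qquad(|j|\le n^{1/4}).
\end{equation}
Since $1-f(x)^2\ge\frac49(1-\cos x)$, every eigenvalue $\Tr\omega f(\Theta)^2$ of $F$ is at most $1-\gamma$, for $\gamma$ small enough.

\textbf{Part (a).} The operators $F$ and $X$ commute, so $\cT(G^\dagger X^2G)\le(1-\gamma)X^2+Cn^{-1/2}$. The maps $O\mapsto\cT(G^\dagger OG)$ are positive and unital. Iteration gives
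\[
\E\|X_{ab}U_t^{\otimes k}\Psi\|^2\le9(1-\gamma)^t+Cn^{-1/2}\le Cn^{-1/2}\qquad(t\ge\tau).
\]
The unitary inside the expectation in Eq.~\eqref{eq:W} is $\exp(in\sum s_{ab}X_{ab})$. Therefore, for any vector $\Psi'$,
\[
\|(I-W)\Psi'\|^2\le n^2\,\E_s\Big\|\sum_{a<b}s_{ab}X_{ab}\Psi'\Big\|^2=n^{12\alpha}\sum_{a<b}\|X_{ab}\Psi'\|^2 .
\]
The claim follows from $Ck^2n^{12\alpha-1/2}\le n^{-1/10}$.

\textbf{Part (b).} In both cases there is a list $S$ of at most $k^2$ Hermitian operators of norm $3$, and a complex vector $z$ with $\|z\|_1\le2n^{-1+4\alpha}$. We must bound $\E_sA(s)$, where $A(s)=[(I+z\cdot S+e)e^{is\cdot S}]^{\otimes n}$. This function is entire and is bounded when $\operatorname{Im}s$ is bounded. Shifting the contour gives
\[
\E_sA(s)=\E_s\Big[A(s+iz)\exp\Big(-\frac{iz\cdot s}{\kappa^2}+\frac{z\cdot z}{2\kappa^2}\Big)\Big].
\]
For real $s$, the Dyson expansion gives
\[
e^{(is-z)\cdot S}=\big[I-z\cdot S+O(\|z\|_1\|s\|_1+\|z\|_1^2)\big]e^{is\cdot S}.
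\]
The terms $\pm z\cdot S$ cancel in the product, so $\|A(s+iz)\|\le\exp[Cn(\|e\|+\|z\|_1\|s\|_1+\|z\|_1^2)]$. Consequently
\[
\|\E_sA(s)\|\le(1+o(1))\,\E_s\exp\big[(Cn+\kappa^{-2})\|z\|_1\|s\|_1\big].
\]
The last expectation is $1+o(1)$, because $k^2\kappa(Cn+\kappa^{-2})\|z\|_1=O(k^2n^{-2\alpha})=o(1)$. \qed

\section{Proof of Lemma~\ref{lem:good}}\label{ap:good}

\textbf{Contraction in one step.} Let $x=-2\theta m$ with $m\sim\mathrm{Bin}(n',1/2)$, and put $\bar\varrho_j(u)=\E_x\,\varrho_j(R(x)^\dagger uR(x))$. We claim that $\E_u\|\bar\varrho_j(u)\|\le1-\gamma$ for $j=1,2$.

Subtracting the mean of $x$ conjugates $\bar\varrho_j(u)$ by a unitary and does not change its norm. After this subtraction, the entry $(p,p')$ of $\bar\varrho_j(u)$ is $\varrho_j(u)_{pp'}\cos^{n'}((p-p')\theta)$. Up to a uniform $o(1)$, this is its value for a Gaussian $x$ of variance $n'\theta^2\in[g_-^2/2,g_+^2]$. Suppose that the Gaussian average preserves the norm of a unit vector $y$. By strict convexity, $\varrho_j(R(x)^\dagger uR(x))y$ does not depend on $x$. Averaging over a uniform $x$ then shows that some diagonal entry of $\varrho_j(u)$ has modulus one. This happens only on a null set of $u$. Continuity and compactness in the variance prove the claim.

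Let $A_t=\Pi_{\mathbf j}\bigotimes_a\varrho_{j_a}(R(\varphi^*_{t,a}))$ with $\mathbf j\ne0$. The operator $\Pi_{\mathbf j}$ is an orthogonal projector, and the angles of different copies are independent. For every vector $y$, we therefore have
\begin{equation}\label{eq:contract}
\E\|A_ty\|^2=\E_u\Big\langle y,\bigotimes_a\bar\varrho_{j_a}(u)\,y\Big\rangle\le(1-\gamma)\|y\|^2 .
\end{equation}
The constant does not depend on $k$. The traceless operators on $K$ carry the direct sum of the representations with $\mathbf j\in\{0,1\}^k\setminus\{0\}$. Hence Eq.~\eqref{eq:contract} also holds for $A_t=\cD^\perp\cL_t\cD^\perp$ at $w=0$.

\textbf{Conditions (G1) and (G2).} Evaluate a factor in either condition at the path $\varphi^*+h$, and expand it in powers of $h_t$ and $w_t$:
\[
A_t+\sum_{\mu\ne0}(h_t,w_t)^\mu A_{t,\mu}.
\]
The coefficients depend only on $\varphi^*_t$. The rotation generators have norm at most $1$ in (G1) and at most $2$ in (G2), so
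\[
\sum_{\mu\ne0}(2\ell)^{|\mu|}\sup\|A_{t,\mu}\|\le e^{4k\ell}-1\le\gamma/4 .
\]
Expand the product over a block and apply each term to a basis vector. Conditioning in time order, each unperturbed factor reduces the root-mean-square norm by $\sqrt{1-\gamma}$. Each other factor multiplies it by at most $\sup\|A_{t,\mu}\|$. The dimension is at most $5^k$, so comparison with the Hilbert--Schmidt norm gives
\[
\E\sup_{h,w}\Big\|\prod_t(\cdots)\Big\|\le5^{k/2}\big(\sqrt{1-\gamma}+\gamma/4\big)^\tau\le3^ke^{-\gamma\tau/4}.
\]
The supremum is over $|h_{t,a}|,|w_{t,a}|\le2\ell$. By Markov's inequality and a union bound, (G1) or (G2) fails for some such $h$ with probability at most $3\cdot9^ke^{-\gamma\tau/8}$.

\textbf{Condition (G3).} At $\varphi^*$, the summands are independent, lie in $[0,4]$, and have mean $2-2\cos^{2n'}\theta_t\ge4\gamma$, for $\gamma$ small enough. By Hoeffding's inequality, each sum is at least $2\gamma\tau$, except with probability $e^{-\gamma^2\tau/2}$. The shift $h$ changes each summand by at most $8\ell\le\gamma$. There are at most $3k^2$ sums. For large $C_1$, the total failure probability is at most $1/n$. \qed

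\section{Proof of Lemma~\ref{lem:near}}\label{ap:near}

\textbf{Part (a).} Moving each insertion $I-w_{t,a}Z$ through the earlier gates gives
\[
\Gamma/\beta=\E\bigotimes_a\prod_t(I-w_{t,a}Z_{t,a}),
\]
where $Z_{t,a}$ is $Z$ conjugated by $u_{t-1}R(\varphi'_{t-1,a})\cdots u_0$. Expand in $w$. The linear terms vanish on averaging $u_{t-1}$. A quadratic term with one copy and two times $t<t'$ vanishes on averaging $u_{t'-1}$. A quadratic term with two copies $a\ne b$ is invariant under simultaneous rotations and is traceless on each of the two qubits. It is therefore $w_{t,a}w_{t',b}S_{ab}$ times a number of modulus at most $1/3$. The higher terms have total norm at most $|w|^3$. This proves (a).

The same argument applies to any interval of times. It also applies to $\cL_{t'}\cdots\cL_t(I)$, if we move the insertions through the later gates. All these operators have norm at most $e^{|w|}\le2$.

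\textbf{Part (b).} Split the product of the $\cL_t$ between the second and third blocks, as $\cL_>\cL_\le$, and insert $\id=\cD+\cD^\perp$ there. The map $A\mapsto2^{-k}\Tr(BA)B'$ has Choi operator $B'\otimes B^{\mathsf T}$. By part (a) and $S_{ab}^{\mathsf T}=S_{ab}$,
\[
\Ch(\cL_>\cD\cL_\le)=I+h\otimes I+I\otimes h'+O(|w|^3).
\]

In $\cL_>\cD^\perp\cL_\le$, keep inserting $\cD+\cD^\perp$ at successive positions to the left and to the right, including the two outermost positions. On each side, stop at the first $\cD$. This gives at most $(T+1)^2$ terms, of two kinds.
\begin{itemize}
\item A term with $\cD$ on both sides contains a factor $\cD\cL_{t'}\cD^\perp\cdots\cD^\perp\cL_t\cD=\lambda_{t,t'}\cD$, with $t<t'$ and a scalar $\lambda_{t,t'}$. Both $\cD^\perp\cL_t\cD$ and $\cD\cL_t\cD^\perp$ have $2\to2$ norm at most $\|\cP(E_t)-I\|\le|w_t|^2$, where $|w_t|=\sum_a|w_{t,a}|$. Thus $|\lambda_{t,t'}|\le2|w_t|^2|w_{t'}|^2$. The Choi operator of the term is $\lambda_{t,t'}B'\otimes B^{\mathsf T}$ with $\|B\|,\|B'\|\le2$. These terms sum to $O(|w|^4)$.
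\item Every other term contains the product in (G1) over a whole block. Its $2\to2$ norm is at most $2\delta$. By Eq.~\eqref{eq:choi}, these terms contribute at most $2(T+1)^24^k\delta$, which is at most $n^{-2}$ for large $C_1$.
\end{itemize}
The argument uses only that there is a whole block on each side of the split. It therefore also applies to the last two blocks alone. \qed

\section{Proof of Lemma~\ref{lem:far}}\label{ap:far}

Write $(\Ad v)_{\mu\lambda}=\frac12\Tr(\sigma_\mu v\sigma_\lambda v^\dagger)$. For two sequences of angles $x,x'$ on an interval of times, put
\[
\dist(x,x')^2=\sum_t|e^{ix_t}-e^{ix'_t}|^2,\qquad\corr(x,x')=\prod_tf(x_t-x'_t).
\]
The space $\mathbb R^3\otimes\mathbb R^3$ has exactly one rotation-invariant direction, and $|f(y)|\le1-\frac13(1-\cos y)$. It follows that
\begin{equation}\label{eq:cor}
\E\big[(\Ad v(x))_{\mu\lambda}(\Ad v(x'))_{\mu'\lambda'}\big]=\tfrac13\delta_{\mu\mu'}\delta_{\lambda\lambda'}\corr(x,x'),\qquad|\corr(x,x')|\le e^{-\dist(x,x')^2/6}.
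\end{equation}

\textbf{Part (a).} Let $\eta=n^{-1+3\alpha/2}$. We prove the following statement for any interval of times on which the two paths are not close. There is an operator $B$ with
\begin{equation}\label{eq:B}
\Gamma^\dagger\Gamma\le B,\qquad B\ge\tfrac12I,\qquad\|(B^{1/2})^{\otimes n}W\|^2\le2e^{-n\eta}.
\end{equation}
Part (a) follows, since $(\Gamma^\dagger\Gamma)^{\otimes n}\le B^{\otimes n}$.

Write $O=V(\varphi')^\dagger V(\varphi)=\bigotimes_aO_a$ and $J_\mu=\frac12\sum_a\sigma_\mu^a$. For a vector $y$, the variance of $Oy$ is $\langle y,(I-\Gamma^\dagger\Gamma)y\rangle$. As a function of the first gate $u_0$, the vector $Oy$ contains only spins at most $k$, and its derivatives are $i[O,J_\mu]y$. The Casimir operator is at most $k(k+1)$ on these spins. The averaged conditional variance is at most the full variance, so
\[
k(k+1)(I-\Gamma^\dagger\Gamma)\ge\E\sum_\mu(J_\mu-O^\dagger J_\mu O)^2=\sum_aq_aI+\sum_{a<b}q_{ab}S_{ab}.
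\]
The equality uses rotation invariance, and the coefficients are
\[
q_a=\tfrac14\E\|I-\Ad O_a\|_2^2=\tfrac32\big(1-\corr(\varphi^a,\varphi'^a)\big),\qquad
q_{ab}=\tfrac16\E\Tr\big[(I-\Ad O_a)^{\mathsf T}(I-\Ad O_b)\big].
\]
By Cauchy--Schwarz, $|q_{ab}|\le(q_a+q_b)/3$. The right side is therefore $(\sum_aq_a)(I+h)$, where $h$ is a Hermitian pair operator of size $k$ and $I+h\ge0$. Since the paths are not close, Eq.~\eqref{eq:cor} gives $\sum_aq_a\ge r^2/7\ge k(k+1)\eta$. Hence $\Gamma^\dagger\Gamma\le B:=(1-\eta)I-\eta h$, and $B\ge\frac12I$. Lemma~\ref{lem:filter}(b) gives $\|B^{\otimes n}W\|\le2(1-\eta)^n$, which completes Eq.~\eqref{eq:B}.

\textbf{Part (b).} Write $\Phi=\Phi^{\rm II}\Phi^{\rm I}$, where I is the first block and II consists of the other two. Below, $\dist$ and $\corr$ refer to II. Put $r_0=n^{-1/2+\alpha/2}$.

\emph{Case 1: some copy $b$ satisfies $\dist(\varphi'^b,\varphi^a)\ge r_0$ for every $a$.}

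Let $\Omega$ be the normalized maximally entangled vector in $K\otimes K$. We first show that
\begin{equation}\label{eq:reduce}
\|\Phi\|_\diamond\le(1+n^{-2})F_0,\qquad F_0:=\big\|(\Phi^{\rm II}\otimes\id)(|\Omega\rangle\langle\Omega|)\big\|_1 .
\end{equation}
For unit vectors $\psi,\psi'$, regard $V^{\rm I}(\varphi)\psi$ and $V^{\rm I}(\varphi')\psi'$ as vectors with an additional factor, the $L^2$ space of the gates. Then $(\Phi^{\rm I}\otimes\id)(|\psi\rangle\langle\psi'|)$ is a partial trace of their outer product. By (G1) at $w=0$, each vector has marginal at most $(1+2^k\delta)2^{-k}I$ on $K$. Each is therefore of the form $(I\otimes A)\Omega$ with $\|A\|^2\le1+n^{-2}$. These operators $A$ commute with the action of $\Phi^{\rm II}$, and partial traces contract the trace norm. This proves Eq.~\eqref{eq:reduce}.

Now let $\xi=(V^{\rm II}(\varphi)\otimes I)\Omega$ and $\xi'=(V^{\rm II}(\varphi')\otimes I)\Omega$. There is a unitary $O$, independent of the gates, with $F_0=\E\langle\xi'|O|\xi\rangle$. The vector $\xi'$ is a product of $k$ maximally entangled pairs. The projector onto its pair $b$ is $\frac14(I+\sum_{\mu,\lambda}x_{\mu\lambda}\sigma_\mu\otimes\sigma_\lambda^{\mathsf T})$, where $x=\Ad v(\varphi'^b)$. This projector dominates $|\xi'\rangle\langle\xi'|$, so
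\begin{equation}\label{eq:F0}
F_0^2\le\frac14\Big(1+\sum_{\mu,\lambda=1}^3\E\,x_{\mu\lambda}y_{\mu\lambda}\Big),\qquad y_{\mu\lambda}=\langle\xi|O^\dagger(\sigma_\mu\otimes\sigma_\lambda^{\mathsf T})_bO|\xi\rangle .
\end{equation}

Let $\mathcal I$ range over nonempty sets of copies, with a pair of indices $(\mu_a,\lambda_a)$ attached to each copy in the set. Define
\[
b_{\mathcal I}=\prod_{a\in\mathcal I}\sqrt3\,(\Ad v(\varphi^a))_{\mu_a\lambda_a}.
\]
These functions would be orthonormal if the $v(\varphi^a)$ were independent and Haar distributed. Each product $b_{\mathcal I}b_{\mathcal I'}$ is a combination of matrix entries of $\bigotimes_a\varrho_{j_a}(v(\varphi^a))$, with $j_a\le2$ and coefficients of total modulus at most $C^k$. The term $\mathbf j=0$ equals $\delta_{\mathcal I\mathcal I'}$. By (G2), every other entry has expectation at most $\delta$ in modulus. The Gram matrix of the $b_{\mathcal I}$ thus has norm at most $1+(10C)^k\delta$, which is at most $1+n^{-2}$ for large $C_1$.

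Fix $\mu,\lambda$. The operator in $y_{\mu\lambda}$ is traceless, Hermitian and unitary. Its Pauli expansion gives $y_{\mu\lambda}=\sum_{\mathcal I}3^{-|\mathcal I|/2}o_{\mathcal I}b_{\mathcal I}$ with $\sum o_{\mathcal I}^2\le1$. Put $e_{\mathcal I}=\sqrt3\,\E\,x_{\mu\lambda}b_{\mathcal I}$. The Gram bound and Eq.~\eqref{eq:cor} give
\[
\sum_{\mathcal I}e_{\mathcal I}^2\le1+n^{-2},\qquad\sum_{|\mathcal I|=1}e_{\mathcal I}^2=p:=\sum_a\corr(\varphi'^b,\varphi^a)^2 .
\]
By Cauchy--Schwarz,
\[
\E\,x_{\mu\lambda}y_{\mu\lambda}\le\frac1{\sqrt3}\Big(\frac p3+\frac{1+n^{-2}-p}9\Big)^{1/2}=\frac13\Big(\frac{1+n^{-2}+2p}3\Big)^{1/2}.
\]
Inserting this into Eq.~\eqref{eq:F0} gives $F_0^2\le1-(1-p)/4+n^{-2}$.

By (G3), at most one $a$ has $\dist(\varphi'^b,\varphi^a)<\sqrt{\gamma\tau}/2$. Hence $p\le e^{-r_0^2/3}+ke^{-\gamma\tau/12}\le1-r_0^2/4$. Equation~\eqref{eq:reduce} now gives $\|\Phi\|_\diamond\le1-r_0^2/50$, and so $\|\Phi^{\otimes n}\|_\diamond\le e^{-n^\alpha/50}$.

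\emph{Case 2: every $b$ has a partner $a(b)$ with $\dist(\varphi'^b,\varphi^{a(b)})<r_0$.}

By (G3) for $\varphi'$, the map $b\mapsto a(b)$ is a permutation. Let $\pi\varphi'$ denote the permuted path, so that $V(\pi\varphi')=P_\pi V(\varphi')P_\pi^\dagger$. Then
\begin{equation}\label{eq:perm}
\Phi_{\varphi,\pi\varphi'}(A)=\Phi_{\varphi,\varphi'}(AP_\pi)P_\pi^\dagger .
\end{equation}
Since $W$ commutes with $P_\pi$, permuting $\varphi'$ does not change $\|\Phi^{\otimes n}\cW\|_\diamond$. We may therefore assume that $a(b)=b$.

On II we now have $|\Delta_{t,a}|\le2r_0\le r$. Lemma~\ref{lem:near}(b) and Eq.~\eqref{eq:choi} give $\|\Phi^{\rm II}-\beta^{\rm II}\cD\|_\diamond\le C\nu^2r_0^2\le\eta/10$. The whole paths are not close, so they are not close on I. Let $B$ be the operator in Eq.~\eqref{eq:B} for this block. The map
\[
A\mapsto\cD\Phi^{\rm I}(B^{-1/2}A)=2^{-k}\Tr(\Gamma^{\rm I}B^{-1/2}A)\,I
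\]
has diamond norm at most one. Hence $A\mapsto\Phi(B^{-1/2}A)$ has diamond norm at most $1+\eta/5$, and
\[
\|\Phi^{\otimes n}\cW\|_\diamond\le(1+\eta/5)^n\,\|(B^{1/2})^{\otimes n}W\|\le\sqrt2\,e^{-3n\eta/10}\le e^{-n^\alpha/50}.
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:sum}}\label{ap:sum}

With the binomial variables of Eq.~\eqref{eq:random}, we have $\beta^{n'}=\E\,e^{im\cdot\Delta}$. In one coordinate, the monomial $e^{iq\varphi'+i(p+m)\Delta}$ equals $e^{i(p+m)\varphi-i(p+m-q)\varphi'}$. The functional $\FF$ maps it to
\[
e^{-i\theta[(p+m)^2-(p+m-q)^2]}=e^{iq(-2\theta m)}\,e^{-2i\theta qp+i\theta q^2}.
\]
By linearity, we obtain the exact identity
\begin{equation}\label{eq:exact}
\FF[\beta^{n'}H]=\E\Big[\exp\Big(\sum_{t,a}i\theta_t\big(2\partial_{\varphi'_{t,a}}\partial_{\Delta_{t,a}}-\partial_{\varphi'_{t,a}}^2\big)\Big)H\Big](\varphi^*,0).
\end{equation}

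Let $D'=3n^{\alpha/2}$ and $\theta_+=g_+/\sqrt n$. Cauchy's estimate gives $\|\partial_\Delta^\mu H(\varphi',0)\|\le2\,\mu!\,r^{-|\mu|}$ for every multi-index $\mu$. By Bernstein's inequality, each derivative in $\varphi'$ multiplies the supremum over real $\varphi'$ by at most $D'$. Expand the exponential in Eq.~\eqref{eq:exact}. The factor $\mu!$ cancels against the denominator of the series, so all terms except the first have total norm at most
\[
2\Big[e^{\nu\theta_+D'^2}\big(1-2\theta_+D'/r\big)^{-\nu}-1\Big]\le Cn^{\alpha/10+\alpha/2-\alpha}=Cn^{-1/100}.
\]
This proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

For $k=1$ the error is zero, so let $k\ge2$. Steps 1--4 concern a circuit $U$ with $3\tau$ steps. Put $D=\lfloor n^{\alpha/2}\rfloor$, $J=3\nu/\alpha$ and $n'=n-J$.

Every polynomial $H$ to which we apply $\FF$ has at most $2n$ frequencies in each of the $2\nu$ coordinates of $(\varphi,\varphi')$. Cauchy--Schwarz and Parseval's identity give
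\begin{equation}\label{eq:crude}
\|\FF[H]\|\le(2n)^\nu\sup_{\varphi,\varphi'\ \mathrm{real}}\|H\|
\end{equation}
for scalar $H$, and then for any norm by duality. We also have $\nu(k+\log n)=o(n^{\alpha/4})$. Thus a factor $e^{-n^{\alpha/4}}$ brings any quantity of size $e^{O(\nu(k+\log n))}$ below $n^{-3\nu}$.

\textbf{Step 1: The cutoff.} Let $\mathcal G$ be the set of paths whose whole coordinatewise $\ell$-neighborhood is good. Let $\chi$ be the convolution of the indicator of $\mathcal G$ with the probability density proportional to $\prod_{t,a}\cos^{2D}(h_{t,a}/2)$. Then $\chi$ is a trigonometric polynomial of degree at most $D$ in each coordinate. It is symmetric in the copies, and $0\le\chi\le1$.

The density gives mass at most $\nu(2D+1)e^{-D\ell^2/4}\le e^{-n^{\alpha/4}}$ to the event that some $|h_{t,a}|>\ell$. It follows, using Lemma~\ref{lem:good} for the second bound, that
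\begin{equation}\label{eq:chi}
\chi(\varphi)\le e^{-n^{\alpha/4}}\ \text{ if $\varphi$ is not good},\qquad\E\big(1-\chi(\varphi^*)\big)^2\le2/n .
\end{equation}
For complex $|\Delta_{t,a}|\le r$, Bernstein's inequality and Taylor's formula bound both $|\chi(\varphi'+\Delta)|$ and $|1-\chi(\varphi'+\Delta)|$ by $e^{\nu Dr}$. Also $|\beta|^J\le e^{\nu Jr}$. These bounds are $1+O(n^{-1/4})$. Define the random operator
\[
\widetilde U=\ff\Big[\chi\bigotimes_iV_i\Big].
\]

\textbf{Step 2: Truncation.} Define
\[
\Phi_J=\sum_{\Sigma\subseteq[n],\ |\Sigma|\le J}(\Phi-\beta\cD)^{\otimes\Sigma}\otimes(\beta\cD)^{\otimes\Sigma^c},\qquad
\Gamma_J=\sum_{\Sigma\subseteq[n],\ |\Sigma|\le J}(\Gamma-\beta I)^{\otimes\Sigma}\otimes(\beta I)^{\otimes\Sigma^c}.
\]
Each is $\beta^{n'}$ times a trigonometric polynomial of degree at most $J$ in every coordinate of $\varphi'$, at fixed $\Delta$. For real paths that are not close, $|\beta|\le e^{-r^2/8}$, and so
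\begin{equation}\label{eq:Jfar}
\|\Phi_J\|_\diamond,\ \|\Gamma_J\|\le(3n)^Je^{-n^{2\alpha}/16}.
\end{equation}

Now let $\varphi'$ be good and let $\Delta$ be complex with $|\Delta_{t,a}|\le r$. Write $\Ch(\Phi)=\beta(I+Y)$. Since $|w|\le\nu r\le n^{-1/2+1.1\alpha}$, Lemmas~\ref{lem:near}(b) and~\ref{lem:filter}(b) give
\[
\big\|(W\otimes W)(I+\zeta Y)^{\otimes n}(W\otimes W)\big\|\le2\qquad\text{for complex }|\zeta|\le n^\alpha .
\]
By Cauchy's estimate, the coefficient of $\zeta^s$ has norm at most $2n^{-\alpha s}$. The constant coefficient has norm at most one. After multiplication by $\beta^n$, the sum of all coefficients is $\Ch(\cW\Phi^{\otimes n}\cW)$, and the sum over $s\le J$ is $\Ch(\cW\Phi_J\cW)$. Therefore
\begin{equation}\label{eq:Jnear}
\|\Ch(\cW\Phi_J\cW)\|\le|\beta|^n(1+4n^{-\alpha}),\qquad\|\Ch(\cW(\Phi^{\otimes n}-\Phi_J)\cW)\|\le|\beta|^nn^{-3\nu}.
\end{equation}
By Lemma~\ref{lem:near}(a), the same two bounds hold for $W\Gamma_JW$ and $W(\Gamma^{\otimes n}-\Gamma_J)W$, for every real $\varphi'$.

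\textbf{Step 3: The cutoff changes little.} Abbreviate $\chi'=\chi(\varphi')$. We have
\[
\E\,W(U^{\otimes k}-\widetilde U)^\dagger(U^{\otimes k}-\widetilde U)W=\FF\big[(1-\chi)(1-\chi')W\Gamma^{\otimes n}W\big].
\]
Replacing $\Gamma^{\otimes n}$ by $\Gamma_J$ changes the argument of $\FF$ by at most $n^{-3\nu}$ at every real point. For close paths this is Step 2. For other paths it follows from Lemma~\ref{lem:far}(a) and Eq.~\eqref{eq:Jfar}. By Eq.~\eqref{eq:crude}, the value of $\FF$ changes by at most $1/n$.

The new argument is $\beta^{n'}H$, where $H$ has degree at most $2D+J\le3n^{\alpha/2}$ in each coordinate of $\varphi'$. By Steps 1 and 2, $H$ satisfies the norm condition of Lemma~\ref{lem:sum}. At $\Delta=0$ we have $\Gamma=I$, so $H(\varphi',0)=(1-\chi')^2W^2$. Lemma~\ref{lem:sum} and Eq.~\eqref{eq:chi} give, for every unit vector $\Psi$,
\begin{equation}\label{eq:cut}
\E\|(U^{\otimes k}-\widetilde U)W\Psi\|^2\le Cn^{-1/100}.
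\end{equation}

\textbf{Step 4: The sum over permutations.} For a map $\Lambda$, write $\Lambda^\pi(A)=\Lambda(AP_\pi)P_\pi^\dagger$. We claim that for all real paths
\begin{equation}\label{eq:pointwise}
\chi\chi'\,\Big\|\cW\Big(\Phi_{\varphi,\varphi'}^{\otimes n}-\sum_\pi\big[\Phi_J(\varphi,\pi^{-1}\varphi')\big]^\pi\Big)\cW\Big\|_\diamond\le2n^{-3\nu}.
\end{equation}
If one path is not good, this follows from Eq.~\eqref{eq:chi} and $\|\Phi_J\|_\diamond\le(3n)^J$. Suppose that both are good. By (G3), at most one $\pi$ makes $\pi^{-1}\varphi'$ close to $\varphi$. The terms of all other permutations are bounded by Eq.~\eqref{eq:Jfar}. If such a $\pi$ exists, Eqs.~\eqref{eq:perm} and~\eqref{eq:Jnear} show that its term agrees with $\cW\Phi^{\otimes n}\cW$ up to $n^{-3\nu}$. If none exists, Lemma~\ref{lem:far}(b) bounds $\cW\Phi^{\otimes n}\cW$. This proves Eq.~\eqref{eq:pointwise}.

Let $\cN=\FF[\chi\chi'\,\cW\Phi_J\cW]$, and let
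\[
\widetilde\cM(A)=\E\,W\widetilde UWAW\widetilde U^\dagger W,\qquad\text{so that}\qquad\widetilde\cM=\FF[\chi\chi'\,\cW\Phi^{\otimes n}\cW].
\]
Both $\FF$ and $\chi'$ are invariant under $\varphi'\mapsto\pi\varphi'$. Equations~\eqref{eq:crude} and~\eqref{eq:pointwise} therefore give
\begin{equation}\label{eq:sumpi}
\Big\|\widetilde\cM-\sum_\pi\cN^\pi\Big\|_\diamond\le1/n .
\end{equation}

Write $\chi\chi'\,\Ch(\cW\Phi_J\cW)=\beta^{n'}H$, and let $|\Delta_{t,a}|\le r$. For good $\varphi'$, Step 1 and Eq.~\eqref{eq:Jnear} give $\|H\|\le1+5n^{-\alpha}$. For other $\varphi'$, Eqs.~\eqref{eq:choi} and~\eqref{eq:chi} give $\|H\|\le e^{-n^{\alpha/4}}(Cn4^k)^J\le1$. By Lemma~\ref{lem:sum},
\begin{equation}\label{eq:Nnorm}
\|\Ch(\cN)\|\le1+\epsilon,\qquad\epsilon=Cn^{-1/100}.
\end{equation}

\textbf{Step 5: Comparison with the Haar average.} Write a circuit with $4\tau$ steps as $UU_0$, where $U_0$ has $\tau$ steps and is independent of $U$. Fix a unit vector $\Psi$. Put $\rho=|\Psi\rangle\langle\Psi|$, $\Psi_0=U_0^{\otimes k}\Psi$ and $\rho_0=\E|\Psi_0\rangle\langle\Psi_0|$. Then
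\[
U^{\otimes k}\Psi_0-W\widetilde UW\Psi_0=(I-W)U^{\otimes k}\Psi_0+WU^{\otimes k}(I-W)\Psi_0+W(U^{\otimes k}-\widetilde U)W\Psi_0 .
\]
By Lemma~\ref{lem:filter}(a) and Eq.~\eqref{eq:cut}, the root-mean-square norm of this vector is at most $Cn^{-1/200}$. Let $\Xi$ be the Hermitian part of $\sum_\pi\cN^\pi(\rho_0)$. With Eq.~\eqref{eq:sumpi}, we obtain
\begin{equation}\label{eq:Xi}
\|\cM_{4\tau}(\rho)-\Xi\|_1\le Cn^{-1/200}.
\end{equation}

The operator $Q=\sum_\pi P_\pi\otimes P_\pi$ is $k!$ times an orthogonal projector. It is the Choi operator of
\[
\cH_0(A)=2^{-nk}\sum_\pi\Tr(AP_\pi)P_\pi^\dagger ,
\]
and $\Ch(\sum_\pi\cN^\pi)=\Ch(\cN)Q$. The map $\cN$ is covariant under permutations of the copies, so $\Ch(\cN)$ commutes with $Q$. By Eq.~\eqref{eq:Nnorm}, the Hermitian part of $\Ch(\cN)Q$ is at most $(1+\epsilon)Q$. An inequality between Choi operators passes to the outputs on any positive input, with a reference system included. Hence
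\[
\Xi\le(1+\epsilon)\cH_0(\rho_0)=(1+\epsilon)\cH_0(\rho).
\]
The equality holds because $U_0^{\otimes k}$ commutes with $P_\pi$.

We have $\Tr\cH_0(\rho)\le1+k!\,2^{-n}$, while Eq.~\eqref{eq:Xi} gives $\Tr\Xi\ge1-Cn^{-1/200}$. The positive operator $(1+\epsilon)\cH_0(\rho)-\Xi$ therefore has trace at most $Cn^{-1/200}$. The map $\cM_{4\tau}-\cH_0$ preserves Hermiticity, so its diamond norm is attained on a pure state. We conclude that $\|\cM_{4\tau}-\cH_0\|_\diamond\le Cn^{-1/200}$. Since $\cH\cM_{4\tau}=\cH$ and $\cH\cH_0=\cH_0$, the same bound holds for $\|\cH-\cH_0\|_\diamond$. Thus $\varepsilon_k(4\tau)\le n^{-1/1000}$ for large $n$.

\textbf{Step 6: Longer circuits.} Every moment channel $\cM$ satisfies $\cM\cH=\cH\cM=\cH$. For two such channels, $(\cM'-\cH)(\cM-\cH)=\cM'\cM-\cH=\cM'(\cM-\cH)$. Errors therefore multiply under composition, and extra steps cannot increase them. Splitting off $q$ segments of length $4\tau$ proves Eq.~\eqref{eq:main}. \qed

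\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

\textbf{Part (a).} We use the notation of Appendix~\ref{ap:filter}. The state $\rho_2(t)$ is a mixture of pattern states, and each step induces a Markov transition between patterns. Let $x_t$ be the value of $X$, so that $x_0=1$. Given a pattern state $\omega$ with value $x\ne0$, the next value $x'$ has the spectral distribution of $X'$ in $\omega$.

Put $B=xf(\Theta)$. Equation~\eqref{eq:twocopy} gives $\Tr\omega(X'-B)^2=O(n^{-1/2})$. The operator $f(\Theta)$ commutes with $G$, and it commutes with each $S_i$ up to $O(\theta)$. Hence $\|[X',B]\|=O(n^{-1/2})$. In Duhamel's formula, move $X'-B$ through $e^{iuB}$ onto the state. This gives
\[
\big|\Tr\omega(e^{i\lambda X'}-e^{i\lambda B})\big|\le C(|\lambda|n^{-1/4}+\lambda^2n^{-1/2}).
\]
Let $y\ge y_0:=n^{-1/8}$. Integrating against $\frac y2e^{-y|\lambda|}$, whose Fourier transform at $z$ is $(1+z^2/y^2)^{-1}$, we obtain
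\[
\Pr(|x'|\le y)\le2\Tr\omega\big(1+x^2f(\Theta)^2/y^2\big)^{-1}+Cy .
\]

For $n^{-1/4}\le\sigma\le1$, majorize the indicator of an arc of length $\sigma$ by a multiple of a Fej\'er kernel. By Eq.~\eqref{eq:char}, $\Theta$ modulo $2\pi$ lies in the arc with probability at most $C\sigma\sum_{|j|\le1/\sigma}e^{-j^2/C}\le C\sigma$. The function $f$ has two simple zeros on the circle, so $\Pr(|f(\Theta)|\le\sigma)\le C\sigma$. Summing over dyadic ranges of $|f(\Theta)|$ and using $|x|\le3$ gives
\[
\Pr(|x'|\le y)\le Cy/|x|\qquad(y\ge y_0).
\]

Let $\Upsilon(x)=\max(|x|,y_0)^{-1/2}$. If $|x|\ge y_0$, then
\[
\E\,\Upsilon(x')\le|x|^{-1/2}+\frac12\int_{y_0}^{|x|}y^{-3/2}\Pr(|x'|\le y)\,dy\le C\,\Upsilon(x).
\]
If $|x|<y_0$, then $\Upsilon(x')\le\Upsilon(x)$. Hence $\E\,\Upsilon(x_T)\le C^T$, and Markov's inequality gives $\Pr(|x_T|\le y_0)\le C^Tn^{-1/16}$. This is at most $n^{-1/32}$ when $T\le c_0\log n$.

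On the other hand, $\rho_2^H\le2\cdot4^{-n}I$. In the maximally mixed state, the $S_i$ are independent with mean zero and variance $3$. By Chebyshev's inequality, $|X|>y_0$ has probability at most $6n^{-3/4}$ in $\rho_2^H$. This proves (a).

\textbf{Part (b).} We use the standard counting argument~\cite{BHH}. The group $SU(2)$ has an $\eta$-net in operator norm with at most $(C/\eta)^3$ points. Take $\eta=1/(10nk(T+1))$. Every vector $(U_T|0^n\rangle)^{\otimes k}$ is then within $1/10$ of one of at most $M=(C/\eta)^{3n(T+1)}$ fixed vectors. The projector onto their span has expectation at least $0.99$ in $\rho_k(T)$. Its expectation in $\rho_k^H$ is at most $M/\binom{2^n+k-1}{k}\le M2^{-nk/2}$. The hypothesis forces $M\ge0.49\cdot2^{nk/2}$. If $T+1\le k\le n$, taking logarithms gives $C(T+1)\log n\ge k$. If $T+1>k$, the claim is immediate.

\textbf{Part (c).} The discrete Fourier transform gives $G_t=\sum_{j=0}^n\hat g_je^{2\pi ijN/(n+1)}$, with $\sum_j|\hat g_j|^2=1$. Hence $\psi=U_T|0^n\rangle$ is a combination of $(n+1)^T$ product states, with coefficients of total modulus at most $(n+1)^{T/2}$. This gives the bound on the Schmidt rank stated in the main text.

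Since $\langle\psi|\psi\rangle=1$, one of these product states $\phi$ satisfies $|\langle\phi|\psi\rangle|\ge(n+1)^{-T/2}$. Let $\Pi$ project onto the triplet at every site, as in the product test~\cite{HM}. Its range contains $\phi\otimes\phi$, so $\Tr\Pi\rho_2(T)\ge(n+1)^{-2T}$. We also have $\Tr\Pi\rho_2^H\le2(3/4)^n$. If $\rho_2(T)\le2\rho_2^H$, it follows that
\[
T\ge\frac{n\log(4/3)-\log4}{2\log(n+1)}.
\]
This proves (c). \qed

\end{document}
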